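# Model Selection with Leading Constant One

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle inequality is *sharp* if it bounds the error of a learner by the error of the best simple model, with coefficient exactly one, plus a small remainder. Sharp inequalities with fast remainders are known for specially designed aggregation procedures. For the classical alternative, which selects a single model by penalizing its size, the known bounds over non-convex families lose a factor larger than one.

We determine when this loss is real. For the BIC ($\ell_0$-penalized least squares) estimator with $p$ arbitrary features and penalty $2K\sigma^2\log p$ per feature, we find the optimal leading constant for every $K>1$. It is an explicit algebraic function that exceeds one when $K<4$. When $K>4$, BIC is sharp. With a suitable penalty, BIC also attains the optimal rates of aggregation with leading constant one. The proofs compare the selected model with a larger model that merges it with the comparator. The same method gives a sharp inequality for penalized regression trees, and fast agnostic rates for structural risk minimization over ReLU networks.

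## 1 Introduction

A learner who does not expect any of its candidate models to be correct can still hope to predict almost as well as the best of them. Suppose we observe $y=f+\xi\in\mathbb R^n$, where $f$ is arbitrary and $\xi\sim N(0,\sigma^2I)$, and we have a matrix $X\in\mathbb R^{n\times p}$ of features. The *BIC estimator* is

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \|y-X\beta\|^2+\lambda\|\beta\|_0 .$$

For $\lambda$ a suitable multiple of $\sigma^2\log p$, and for every $X$, it satisfies an *oracle inequality*

$$\mathbb E\|X\hat\beta-f\|^2\le\inf_\beta\Big\{L\,\|X\beta-f\|^2+C\sigma^2(1+\|\beta\|_0)\log p\Big\} \tag{1}$$

(Foster and George, 1994; Barron et al., 1999; Birgé and Massart, 2001, 2007; Bunea et al., 2007). In all of these results the *leading constant* $L$ exceeds one. This matters under misspecification, since the regret bound then contains a fixed fraction of the approximation error, which more data does not remove. Bunea et al. (2007) set $L=1$ as the target. They reached $L=1+a$, with a penalty and a remainder that grow like $1/a$. The target has been met by other estimators, which average over models (Leung and Barron, 2006; Rigollet and Tsybakov, 2011; Dai et al., 2014). Rigollet and Tsybakov (2012, Section 2.2) attribute the gap to a general limitation of procedures that select, and the gap persists in recent treatments (Rigollet and Hütter, 2023).

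This leaves open whether BIC itself is sharp and, more generally, what its true leading constant is. We answer both questions. Section 1.3 discusses further related work.

### 1.1 Our Results

All of our results concern existing estimators, without modification. None assumes that the target lies in or near the model class.

#### 1.1.1 Comparing with a Merged Model

The classical analysis uses one fact about the selected model $\hat f$: its penalized loss is no larger than that of a comparator $g$. But $\hat f$ also wins against every combination of $\hat f$ and $g$. If $g$ is simple, these combinations are only slightly more expensive than $\hat f$, so none of them can fit the data much better. Hence $\hat f$ nearly minimizes the loss over a *convex* set that contains $g$. Following Eaton et al. (2026), we call such a combination an *anchor*. The learner never needs to know it.

#### 1.1.2 Warmup: BIC Is Sharp

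In Section 3 we show that if $\lambda=2K\sigma^2\log p$ with $K>4$, then (1) holds with $L=1$ for all large $p$. The underlying bound is non-asymptotic and holds with high probability. We also show that the estimator of Bunea et al. (2007), with any fixed $a\le 1/9$, already has leading constant one and the optimal remainder.

#### 1.1.3 The Exact Leading Constant

In Section 4 we show that the threshold $8\sigma^2\log p$ cannot be lowered. For $1<K<4$ the optimal constant in (1) is

$$L^*(K)=\frac{s^3}{\sqrt K-s},\qquad s=\frac{3\sqrt K-\sqrt{5K-4}}{2}.$$

The best earlier upper bound we know is $K/(K-1)$, which follows from Birgé and Massart (2007).

| $K$ | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Earlier upper bound | 3 | 2 | 1.5 | 1.333 | 1.25 |
| Exact value $L^*(K)$ | 2.270 | 1.392 | 1.048 | 1 | 1 |

#### 1.1.4 Regression Trees

Merging two trees multiplies their numbers of leaves, so a single anchor is too expensive. In Section 5 we place anchors at every scale of the selected tree and chain them. For axis-aligned trees in $\mathbb R^d$, with a penalty $\lambda$ of order $\sigma^2d\log^3n$ per leaf, we obtain with high probability

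$$\|\hat f-f\|^2\le\min_g\big\{\|g-f\|^2+2\lambda\cdot\mathrm{leaves}(g)\big\}.$$

#### 1.1.5 Generalizations

Section 6 treats i.i.d. data from an arbitrary distribution and any bounded exp-concave loss. Structural risk minimization is sharp whenever entropy is linear in size and averaging two models increases size by at most a constant factor. For example, choosing the width of a fixed-depth ReLU network by penalized training error gives excess risk $\tilde O(k/n)$ over the best $k$-parameter network, for all $k$ at once.

### 1.2 Interpreting the Threshold

Orthonormal features give some intuition. A coordinate with signal $\theta\ge0$ and noise $\zeta>0$ is selected when $\theta+\zeta>\sqrt\lambda$. Selecting it does harm when $\zeta>\theta$. Both can happen only if $\zeta>\sqrt\lambda/2$, and the largest noise coordinate is about $\sigma\sqrt{2\log p}$. So the familiar penalty $2\sigma^2\log p$ excludes coordinates that are pure noise, while $8\sigma^2\log p$ excludes those that are mostly noise.

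There is no conflict with lower bounds for selectors. Those bounds concern learners confined to the comparator class, whereas BIC competes with $k$-sparse models while being free to use more than $k$ features.

Our guarantees are statistical, and they presume that the penalized objective is minimized. At $K=4$ we show that the infimum of the valid constants is one, but not whether it is attained. We do not claim that the factor $d\log^3 n$ for trees is optimal.

### 1.3 Additional Related Work

**Aggregation.** A procedure that must output one member of a finite dictionary has worst-case excess risk of order at least $n^{-1/2}$ (Juditsky et al., 2008; Rigollet and Tsybakov, 2012). Lee et al. (1998) found a similar obstacle for non-convex classes. Sharp sparsity inequalities for arbitrary designs hold in expectation for exponential weights (Rigollet and Tsybakov, 2011), and with high probability for $Q$-aggregation (Dai et al., 2014; Bellec, 2018). The Lasso satisfies one under conditions on the design (Koltchinskii et al., 2011).

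**Midpoints.** The star algorithm (Audibert, 2007; Liang et al., 2015; Vijaykumar, 2021) and midpoint procedures (Mendelson, 2019; Kanade et al., 2024) obtain fast rates by explicitly searching over averages. Section 6 uses their negative quadratic "offset" and the accompanying symmetrization, and shows that a size penalty produces the offset by itself. Eaton et al. (2026) bound the disagreement of two models through their average, which appears only in the analysis. We use this device, their midpoint closure condition, and their constructions for averaging networks and trees. Błasiok et al. (2024) derive multicalibration from optimality against slightly larger networks.

**Penalized trees and networks.** Oracle inequalities with constants above one are known for trees (Donoho, 1997; Chatterjee and Goswami, 2021) and for networks (Barron, 1991; Schmidt-Hieber, 2020). Bartlett (2008) obtains constant one with fast rates for nested models that each satisfy a variance condition, as convex models do. Our individual models need not satisfy such a condition.

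## 2 Preliminaries and an Anchoring Lemma

Until Section 6, $y=f+\xi$ with $\xi\sim N(0,\sigma^2I_n)$. The norm $\|\cdot\|$ is Euclidean, so errors should be divided by $n$ to obtain mean squared errors. We write $P_V$ for the orthogonal projection onto a subspace $V$. Our results hold for every measurable choice of minimizer.

We control the noise with a standard bound.

**Lemma 2.1 (Noise in many subspaces).** *Let $(V_m)$ be finitely many fixed subspaces with weights $\omega_m\ge0$. For $x>0$, with probability at least $1-e^{-x}\sum_me^{-\omega_m}$, every $m$ satisfies*

$$\|P_{V_m}\xi\|\le\sigma\big(\sqrt{\dim V_m}+\sqrt{2\omega_m}+\sqrt{2x}\big).$$

*Proof.* The map $\xi\mapsto\|P_{V_m}\xi\|$ is 1-Lipschitz and has mean at most $\sigma\sqrt{\dim V_m}$. By Gaussian concentration, it exceeds its mean by $\sigma\sqrt{2(\omega_m+x)}$ with probability at most $e^{-\omega_m-x}$. Take a union bound. ∎

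**Definition 2.2 (Subadditive cost).** A function $c:\mathbb R^n\to[0,\infty]$ is a *subadditive cost* if $c(h)\le c(g_1)+c(g_2)$ whenever $h\in\mathrm{span}\{g_1,g_2\}$.

The main example is any positive multiple of $|h|_X:=\min\{\|\beta\|_0:X\beta=h\}$, where $\min\emptyset=\infty$. Given a subadditive cost and $t>0$, we study

$$\hat f\in\arg\min_h\ \|y-h\|^2+t^2c(h). \tag{2}$$

The BIC fit $X\hat\beta$ has this form whenever $t^2c(h)=\lambda|h|_X$.

**Lemma 2.3 (Anchoring).** *Let $\hat f$ solve (2), and let $u:=\sqrt{c(g)}<\infty$. Put $V:=\mathrm{span}\{\hat f,g\}$ and define the anchor $\bar f:=P_Vy$. Then*

$$\|\bar f-\hat f\|\le tu\qquad\text{and}\qquad t\sqrt{c(\hat f)+c(g)}\le\|\bar f-g\|+\sqrt2\,tu .$$

*Proof.* For $h\in V$ we have $\|y-h\|^2=\|y-\bar f\|^2+\|\bar f-h\|^2$. Comparing $\hat f$ with $\bar f$ in (2) therefore gives

$$\|\bar f-\hat f\|^2\le t^2\big(c(\bar f)-c(\hat f)\big)\le t^2c(g).$$

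Comparing $\hat f$ with $g$ gives $t^2c(\hat f)\le\|\bar f-g\|^2+t^2c(g)$. Add $t^2c(g)$ to both sides and take square roots. ∎

## 3 Warmup: A Sharp Oracle Inequality for BIC

### 3.1 A Deterministic Upper Bound

The next theorem applies to any noise vector that the cost dominates.

**Theorem 3.1 (Sharpness for subadditive costs).** *Let $\hat f$ solve (2) with $t>2$. Suppose that for some $z\ge0$,*

$$\langle\xi,h\rangle\le\big(\sqrt{c(h)}+z\big)\|h\|\qquad\text{whenever }c(h)<\infty. \tag{3}$$

*Then every $g$ satisfies*

$$\|\hat f-f\|^2\le\|g-f\|^2+\frac{t}{t-2}\Big((t+1)\sqrt{c(g)}+z\Big)^2 .$$

*Proof.* Assume $c(g)<\infty$ and use the notation of Lemma 2.3. Let $a:=\|P_Vf-g\|$ and $b:=\|P_V\xi\|$, so that $\|\bar f-g\|\le a+b$. Applying (3) to $h=P_V\xi$ gives $b\le\sqrt{c(\hat f)+c(g)}+z$. By the second inequality of Lemma 2.3, $tb\le a+b+\sqrt2tu+tz$. By the first,

$$\|\hat f-P_Vf\|\le b+tu\le\frac{a+w}{t-1},\qquad w:=t\big((t-1+\sqrt2)u+z\big).$$

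Both $\hat f$ and $g$ lie in $V$, so the component of $f$ orthogonal to $V$ cancels:

$$\|\hat f-f\|^2-\|g-f\|^2=\|\hat f-P_Vf\|^2-a^2\le\frac{(a+w)^2}{(t-1)^2}-a^2 .$$

Since $t-1>1$, the right side is a concave quadratic in $a$. Its maximum is $w^2/((t-1)^2-1)=w^2/(t(t-2))$. Finally, $w\le t((t+1)u+z)$. ∎

From now on let $\mu:=\sigma^2(1+\sqrt{2\log p})^2$, so that $\mu\sim2\sigma^2\log p$ as $p\to\infty$. Let $V_S$ denote the span of the columns of $X$ indexed by $S$.

**Corollary 3.2 (BIC is sharp).** *Let $\lambda=t^2\mu$ with $t>2$. For every $X$, $f$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|X\hat\beta-f\|^2\le\inf_\beta\Big\{\|X\beta-f\|^2+\frac{t}{t-2}\Big(5\lambda\|\beta\|_0+4\sigma^2\log\frac e\delta\Big)\Big\}.$$

*Proof.* Apply Lemma 2.1 to the spaces $V_S$ with $\omega_S=|S|\log p$. Here $\sum_Se^{-\omega_S}=(1+1/p)^p\le e$. So (3) holds with probability at least $1-\delta$ for $c(h)=\mu|h|_X$ and $z=\sigma\sqrt{2\log(e/\delta)}$. Now use Theorem 3.1 and $2(t+1)^2\le5t^2$. ∎

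The estimator does not depend on $\delta$, so integrating the tail gives (1) with $L=1$.

### 3.2 Optimal Rates of Aggregation

The minimax remainder for $k$-sparse comparators is of order $\sigma^2\psi(k)$, where $\psi(k):=\min\{k\log(ep/k),\operatorname{rank}X\}$ (Rigollet and Tsybakov, 2011). Penalized selection attains it.

**Corollary 3.3 (Optimal remainder).** *Let $\mathrm{pen}$ be nondecreasing on $\{0,\dots,p\}$ with $\mathrm{pen}(0)=0$. Suppose that for $k\ge1$, $\mathrm{pen}(k)/k$ is nonincreasing and $\mathrm{pen}(k)\ge40\sigma^2\psi(k)$. Let $\hat\beta$ minimize $\|y-X\beta\|^2+\mathrm{pen}(\|\beta\|_0)$. Then for an absolute constant $C$, with probability at least $1-\delta$,*

$$\|X\hat\beta-f\|^2\le\inf_\beta\big\{\|X\beta-f\|^2+C\,\mathrm{pen}(\|\beta\|_0)\big\}+C\sigma^2\log(2/\delta).$$

*Proof.* The two monotonicity conditions imply $\mathrm{pen}(m)\le\mathrm{pen}(j)+\mathrm{pen}(k)$ whenever $m\le j+k$. So $c(h):=\frac9{40}\mathrm{pen}(|h|_X)$, taken to be infinite off the column space, is a subadditive cost. The fit $X\hat\beta$ solves (2) with $t^2=40/9>4$.

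In Lemma 2.1, give $V_S$ the weight $k\log(2ep/k)$ when $|S|=k\ge1$. Also include the whole column space with weight $0$. Since $\binom pk\le(ep/k)^k$, we have $\sum e^{-\omega}\le2$. Moreover,

$$\sqrt k+\sqrt{2k\log(2ep/k)}\le3\sqrt{k\log(ep/k)} .$$

Hence (3) holds with $z=\sigma\sqrt{2\log(2/\delta)}$, with probability at least $1-\delta$. Apply Theorem 3.1. ∎

One valid choice is $\mathrm{pen}=40\sigma^2\psi$. Another is the penalty (2.3) of Bunea et al. (2007), which in our normalization is

$$2\sigma^2k\Big(1+\tfrac{2+a}{1+a}\sqrt{2\log(ep/k)}+\tfrac{1+a}{a}\,2\log(ep/k)\Big),$$

for any fixed $a\le1/9$. For such $a$, the factor $1+a$ in their Theorem 3.1 can be replaced by one, at the price of a constant factor in the remainder. The same then holds for the four aggregation bounds that they deduce from that theorem.

Theorem 3.1 also covers rank penalties (Bunea et al., 2011). If a noise matrix has operator norm at most $\nu$, then (3) holds in the Frobenius norm with $c(h)=\nu^2\operatorname{rank}(h)$ and $z=0$.

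## 4 The Exact Leading Constant

**Definition 4.1 (Leading constant).** For $K>1$, let $L^*(K)$ be the infimum of those $L$ for which there exist $C$ and $p_0$ such that BIC with $\lambda=2K\sigma^2\log p$ satisfies (1) for all $p\ge p_0$ and all $n,X,f,\sigma$.

The answer is the value of a one-dimensional problem. For $t>1$, define

$$\Lambda(t):=\max_{0\le s\le1}\varphi_t(s),\qquad\varphi_t(s):=s^2+\frac{s^2(1-s^2)}{(t-s)^2}.$$

The function $\Lambda$ is continuous, and $\Lambda(t)\ge\varphi_t(1)=1$.

**Lemma 4.2 (The maximizer).** *If $t\ge2$, then $\Lambda(t)=1$. If $1<t<2$, the maximum is attained at $s=(3t-\sqrt{5t^2-4})/2\in(0,1)$. In that case $\Lambda(t)=s^3/(t-s)>1$ and $ts\ge1$.*

*Proof.* Write $\varphi_t(s)=s^2(t^2+1-2ts)/(t-s)^2$. On $(0,1]$ its logarithmic derivative is

$$\frac{2t}{s(t-s)}-\frac{2t}{t^2+1-2ts},$$

which has the sign of $Q(s):=s^2-3ts+t^2+1$. This quadratic decreases on $[0,1]$, with $Q(0)>0$ and $Q(1)=(t-1)(t-2)$. So the unique maximizer is $1$ if $t\ge2$, and is the smaller root of $Q$ otherwise. At that root $t^2+1-2ts=s(t-s)$, which gives the stated value. Also $3ts=s^2+t^2+1\ge2ts+1$, so $ts\ge1$. ∎

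### 4.1 An Upper Bound

The proof of Theorem 3.1 allowed the noise to point along the residual $f-g$. But this residual is a fixed vector, so the noise is nearly orthogonal to it. The following lemma uses that fact.

**Lemma 4.3 (Projecting signal and orthogonal noise).** *Let $r\perp\zeta$ and $\tau>1$. If $\|v\|^2=\langle v,r+\zeta\rangle$ and $\|v\|\ge\tau\|\zeta\|$, then $\|v-r\|^2\le\Lambda(\tau)\|r\|^2$.*

*Proof.* We may assume $v\ne0$. Let $a:=\langle v,r\rangle/\|v\|$ and $b:=\langle v,\zeta\rangle/\|v\|$. Then $\|v\|=a+b>0$ and

$$\|v-r\|^2=\|r\|^2+b^2-a^2 .$$

If $b\le a$ we are done. Otherwise $b>0$, and $s:=b/\|\zeta\|$ lies in $(0,1]$. We have $a=\|v\|-b\ge(\tau-s)\|\zeta\|>0$, so $1<b/a\le s/(\tau-s)$. Bessel's inequality for the orthogonal vectors $r,\zeta$ gives $a^2\le(1-s^2)\|r\|^2$. Therefore

$$b^2-a^2\le(1-s^2)\Big(\frac{s^2}{(\tau-s)^2}-1\Big)\|r\|^2=(\varphi_\tau(s)-1)\|r\|^2 .\qquad∎$$

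**Proposition 4.4.** *For every $K>1$, $L^*(K)\le\Lambda(\sqrt K)$.*

*Proof.* Fix $1<\tau<\sqrt K$. Put $c(h)=\mu|h|_X$ and $t=\sqrt{\lambda/\mu}$. For large $p$ we have $(\tau+\sqrt K)/2\le t\le\sqrt K$. Fix $\beta$, let $g=X\beta$ and $r=f-g$, and use the notation of Lemma 2.3.

Apply Lemma 2.1 to the spaces $V_S+\mathbb Rf$ with weights $|S|\log p$, and to $\mathbb Rr$ with weight $0$. Let $z:=\sigma(1+\sqrt{2x})$. With probability at least $1-4e^{-x}$,

$$\|P_{V_S+\mathbb Rf}\,\xi\|\le\sqrt{\mu|S|}+z\ \text{ for all }S,\qquad\|P_{\mathbb Rr}\,\xi\|\le z .$$

Work on this event. Let $U:=\mathrm{span}\{\hat f,g,f\}$, which contains both $V$ and $r$. Define

$$r':=r+P_{\mathbb Rr}\xi,\qquad\zeta:=P_U\xi-P_{\mathbb Rr}\xi,\qquad v:=\bar f-g .$$

Then $r'\perp\zeta$ and $v=P_V(r'+\zeta)$, so $\|v\|^2=\langle v,r'+\zeta\rangle$. Taking $S$ to be the union of minimal supports for $\hat f$ and $g$ gives $\|\zeta\|\le\|P_U\xi\|\le\sqrt{c(\hat f)+c(g)}+z$. By Lemma 2.3,

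$$t\|\zeta\|\le\|v\|+w,\qquad w:=t(\sqrt2u+z).$$

If $\|v\|\ge\tau\|\zeta\|$, then Lemma 4.3 gives $\|v-r'\|\le\sqrt{\Lambda(\tau)}\|r'\|$. Otherwise $\|\zeta\|\le w/(t-\tau)$, and so $\|v-r'\|\le\|r'\|+\tau w/(t-\tau)$. Now $\hat f-f=(\hat f-\bar f)+(v-r')+(r'-r)$, with $\|\hat f-\bar f\|\le tu$ and $\|r'-r\|\le z$. In both cases,

$$\|\hat f-f\|\le\sqrt{\Lambda(\tau)}\,\|g-f\|+C_{K,\tau}(u+z).$$

Square this using $(A+B)^2\le(1+\varepsilon)A^2+(1+1/\varepsilon)B^2$, and integrate over $x$. Since $u^2\le\mu\|\beta\|_0$, we obtain (1) with $L=(1+\varepsilon)\Lambda(\tau)$. Let $\varepsilon\downarrow0$ and $\tau\uparrow\sqrt K$. ∎

### 4.2 A Matching Lower Bound

We now build a design on which Lemma 4.3 is nearly an equality. Many features make the same angle with the signal, and BIC picks the one that is best aligned with the noise.

**Proposition 4.5.** *Let $1<K<4$, $\lambda=2K\sigma^2\log p$ and $L<\Lambda(\sqrt K)$. For all large $p$, there are a design $X$ with $p$ unit columns and a vector $f$ such that*

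$$\mathbb E\|X\hat\beta-f\|^2\ge L\|f\|^2\qquad\text{and}\qquad\|f\|^2\ge\sigma^2e^{\sqrt{\log p}} .$$

*Proof.* By scaling, take $\sigma=1$. Let $t=\sqrt K$, let $s$ be the maximizer from Lemma 4.2, and put $\kappa=\sqrt{1-s^2}$ and $b=\sqrt{2\log p}$. Thus $\lambda=t^2b^2$. Fix $\varepsilon\in(0,s)$ so small that

$$(t+\tfrac32\varepsilon)^2-t^2<\tfrac12\kappa^2(t-s)^2. \tag{4}$$

*The design.* Let $m=\lceil e^{\sqrt{\log p}}\rceil$ and $q=\lfloor p/m\rfloor$. Use $m$ mutually orthogonal blocks, each with an orthonormal basis $e_0,\dots,e_q$. In each block the features and the signal are

$$x_j=\kappa e_0+se_j\quad(1\le j\le q),\qquad Fe_0\ \text{ with }\ F=b(t-s+\varepsilon)/\kappa .$$

Fill the remaining $p-mq$ columns with duplicates, which do not affect the fit. Then $\|f\|^2=mF^2\ge m$ for large $p$. The objective separates over blocks, so we analyze one block.

*A typical event.* Let $w_j=\xi_j/b$ for $j\ge1$, and let $\alpha=\kappa y_0/b=t-s+\varepsilon+\kappa\xi_0/b$. Let $\mathcal E$ be the event that

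$$|\kappa\xi_0/b|\le\varepsilon/2,\qquad\max_j|w_j|\le1,\qquad\max_jw_j\ge1-\varepsilon/4 .$$

Then $\Pr(\mathcal E)\to1$. Indeed, $b\to\infty$, the second condition fails with probability at most $2q/p\le2/m$, and $\max_jw_j\to1$ in probability because $\log q/\log p\to1$.

*The selected set.* A nonempty set $J$ of $k$ features spans the zero-sum combinations of $(e_j)_{j\in J}$ together with the vector $\sum_{j\in J}x_j$, which is orthogonal to them. Writing $\bar w$ for the mean of $w_j$ over $J$, we get

$$\frac{\|P_{V_J}y\|^2}{b^2}=\sum_{j\in J}(w_j-\bar w)^2+\frac{k(\alpha+s\bar w)^2}{s^2+k\kappa^2}. \tag{5}$$

BIC prefers $J$ to the empty set exactly when (5) exceeds $kt^2$. For $J=\{j\}$, (5) equals $(\alpha+sw_j)^2$. On $\mathcal E$, this exceeds $t^2$ for the largest $w_j$.

For $k\ge2$, put $u=1-|\bar w|$, which lies in $[0,1]$ on $\mathcal E$. There, (5) divided by $k$ is at most

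$$2u-u^2+\frac{(t-su+\frac32\varepsilon)^2}{1+\kappa^2}\le\Big[2u-u^2+(t-su)^2\Big]-\tfrac12\kappa^2(t-s)^2+(t+\tfrac32\varepsilon)^2-t^2 .$$

The bracket equals $t^2-2(ts-1)u-\kappa^2u^2$, which is at most $t^2$ because $ts\ge1$. By (4), every set with $k\ge2$ is worse than the empty set. So on $\mathcal E$, BIC selects exactly one feature $j$, and $(\alpha+sw_j)^2>t^2$. As $\alpha+sw_j>-1$, this means $\alpha+sw_j>t$.

*The error.* The fit in this block is $\langle x_j,y\rangle x_j$, and its squared error is $s^2F^2+\langle x_j,\xi\rangle^2$. Moreover,

$$\langle x_j,\xi\rangle/b=\alpha+sw_j-(t-s+\varepsilon)>s-\varepsilon .$$

Summing over blocks gives

$$\frac{\mathbb E\|X\hat\beta-f\|^2}{\|f\|^2}\ge\Pr(\mathcal E)\Big(s^2+\frac{(s-\varepsilon)^2(1-s^2)}{(t-s+\varepsilon)^2}\Big).$$

The last factor tends to $\varphi_t(s)=\Lambda(t)$ as $\varepsilon\to0$. Choose $\varepsilon$ small and then $p$ large. ∎

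**Theorem 4.6 (The leading constant of BIC).** *For every $K>1$, $L^*(K)=\Lambda(\sqrt K)$. For $K>4$, inequality (1) holds with $L=1$ for all large $p$. For $1<K<4$ it fails with $L=1$, even if $\log p$ in the remainder is replaced by any power of $\log p$.*

*Proof.* The upper bound is Proposition 4.4. For $K<4$, take $\beta=0$ in (1) and apply Proposition 4.5. Any polylogarithmic remainder is then $o(\|f\|^2)$, so no $L<\Lambda(\sqrt K)$ is valid. For $K\ge4$, taking $f$ orthogonal to all columns with $\|f\|\to\infty$ shows that $L^*(K)\ge1$. Attainment for $K>4$ follows from Corollary 3.2, since $\lambda/\mu\to K$. ∎

## 5 Regression Trees

Fix design points $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$. A regression tree splits on one coordinate at each internal node and predicts a real constant at each leaf. We identify a tree with its vector of predictions on the design, and write $|h|$ for the least number of leaves needed to represent $h$. If finite, $|h|\le n$. We study

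$$\hat f\in\arg\min_h\ \|y-h\|^2+\lambda|h| .$$

Fix a tree $\hat T$ that represents $\hat f$ with $\hat k:=|\hat f|$ leaves. We identify a set of leaves with the set of design points that reach them. For $A\subseteq[n]$, let $h_A$ agree with $h$ on $A$ and vanish elsewhere, and let $\mathcal T(A,k):=\{h_A:|h|\le k\}$.

An anchor is cheaper if it changes only a small part of $\hat T$.

**Lemma 5.1 (Local anchoring).** *Let $A$ consist of $j$ leaves of $\hat T$. Then $\hat f_A\in\mathcal T(A,j)$, and every $g\in\mathcal T(A,k)$ satisfies*

$$\|\hat f_A-g\|^2\le2\big(\|y_A-g\|^2-\|y_A-\hat f_A\|^2\big)+4\lambda jk .$$

*Proof.* For the first claim, delete all subtrees that contain no leaf of $A$ and contract the nodes left with one child. This leaves a tree with $j$ leaves and the same predictions on $A$.

For the second, attach a copy of a tree for $g$ below each leaf in $A$. With suitable labels, the new tree predicts $(\hat f+g)/2$ on $A$ and $\hat f$ elsewhere. It has at most $\hat k+jk$ leaves. Optimality of $\hat f$ and the parallelogram law give

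$$\|y_A-\hat f_A\|^2\le\tfrac12\|y_A-\hat f_A\|^2+\tfrac12\|y_A-g\|^2-\tfrac14\|\hat f_A-g\|^2+\lambda jk .\qquad∎$$

We apply this to sets of leaves that have short descriptions. A *piece* is the set of leaves below a node $v$, or the set $v\setminus w$ of leaves below $v$ and not below a proper descendant $w$. The next lemma is a standard separator argument, in the style of Brent (1974).

**Lemma 5.2 (Splitting a piece).** *A piece with $j\ge2$ leaves can be partitioned into at most five pieces, each with at most $j/2$ leaves.*

*Proof.* First consider a full subtree $v$ with more than $j/2$ and at most $j$ leaves. Let $z$ be its deepest node with more than $j/2$ leaves. This node is internal because $j\ge2$. Its two children and $v\setminus z$ each have at most $j/2$ leaves, so three pieces suffice.

Now consider $v\setminus w$. Let $u$ be the last node on the path from $v$ to $w$ for which $u\setminus w$ has more than $j/2$ leaves. Let $u'$ be its child on that path and $u''$ its other child. Then $v\setminus u$ and $u'\setminus w$ have at most $j/2$ leaves each. The full subtree $u''$ is either small enough already or splits into three pieces as above. Discard any empty sets. ∎

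Call $A\subseteq[n]$ a *region* if it consists of the design points in one axis-aligned box and outside another, possibly empty, box. Every piece is a region, and there are at most $2n^{4d}$ regions. For each region $A$ and each $j\in[n]$, fix a *reference vector* $g_{A,j}$ that is closest to $f_A$ in $\mathcal T(A,j)$. It exists because $\mathcal T(A,j)$ is a finite union of subspaces. There are $M\le2n^{4d+1}$ pairs $(A,j)$, and the reference vectors do not depend on $\xi$.

**Lemma 5.3 (Noise event).** *Let $\nu:=C_0\sigma\sqrt{d\log n+\log(1/\delta)}$, where $C_0$ is a large absolute constant. With probability at least $1-\delta$, both of the following hold.*

1. *$\langle\xi,h-g_{A,j}\rangle\le\nu\sqrt j\,\|h-g_{A,j}\|$ for every pair $(A,j)$ and every $h\in\mathcal T(A,j)$.*
2. *$\langle\xi,w\rangle\le\nu\|w\|$ for every signed sum $w$ of at most six reference vectors.*

*Proof.* Trees with at most $j$ leaves induce at most $(4dn)^j$ partitions of the design. So for a given $(A,j)$, the vectors in (1) of this lemma lie in at most $(4dn)^j$ fixed subspaces of dimension at most $j+1$. Give each the weight $\log(2M)+j\log(4dn)$. The signed sums span at most $(2M+1)^6$ lines. Give each the weight $\log2+6\log(2M+1)$. Then $\sum e^{-\omega}\le1$, and Lemma 2.1 with $x=\log(1/\delta)$ gives both claims. ∎

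Part 1 loses a factor $\sqrt j$ relative to part 2. Chaining through the reference vectors replaces this factor by a logarithm.

**Lemma 5.4 (Chaining the anchors).** *Suppose that the event of Lemma 5.3 holds and that $\lambda\ge\nu^2$. For a piece $A$ with $j$ leaves, let $\Delta_A:=\hat f_A-g_{A,j}$. Then*

$$\|\Delta_A\|\le5j\sqrt\lambda\qquad\text{and}\qquad\langle\xi,\Delta_A\rangle\le10\,\nu\sqrt\lambda\,j\log_2(2j).$$

*Proof.* Since $\hat f_A\in\mathcal T(A,j)$, we have $\|f_A-g_{A,j}\|\le\|f_A-\hat f_A\|$. Hence $\|y_A-g_{A,j}\|^2-\|y_A-\hat f_A\|^2\le2\langle\xi,\Delta_A\rangle$. By Lemma 5.1 and part 1 of Lemma 5.3,

$$\|\Delta_A\|^2\le4j\sqrt\lambda\,\|\Delta_A\|+4\lambda j^2 .$$

So $\|\Delta_A\|\le(2+2\sqrt2)j\sqrt\lambda$, which gives the first bound.

We prove the second by induction on $j$. For $j=1$ it follows from the first bound and part 1. For $j\ge2$, split $A$ into pieces $A_i$ with $j_i\le j/2$ leaves, as in Lemma 5.2. In the difference

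$$w:=\Delta_A-\sum_i\Delta_{A_i}=\sum_ig_{A_i,j_i}-g_{A,j},$$

the fitted values cancel, so part 2 applies. By the first bound, $\|w\|\le10j\sqrt\lambda$. Therefore

$$\langle\xi,\Delta_A\rangle\le10\nu\sqrt\lambda\Big(j+\sum_ij_i\log_2(2j_i)\Big)\le10\nu\sqrt\lambda\,j(1+\log_2j).\qquad∎$$

**Theorem 5.5 (Penalized regression trees are sharp).** *There is an absolute constant $C$ such that the following holds for every design, every $f$ and every $\delta\in(0,1)$. If $\lambda\ge C\sigma^2(d\log n+\log(1/\delta))\log^2n$, then with probability at least $1-\delta$,*

$$\|\hat f-f\|^2\le\min_g\big\{\|g-f\|^2+2\lambda|g|\big\}.$$

*Proof.* Choose $C$ so that $\sqrt\lambda\ge60\,\nu\log_2(2n)$, and work on the event of Lemma 5.3. It suffices to show that $\|\hat f-f\|^2\le\|g-f\|^2+2\lambda k$ for $g=g_{[n],k}$ and each $k\in[n]$.

Let $\Delta:=\hat f-g$. Then $\Delta-\Delta_{[n]}=g_{[n],\hat k}-g_{[n],k}$ is a difference of reference vectors. By part 2 of Lemma 5.3 and by Lemma 5.4,

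$$\langle\xi,\Delta\rangle\le\langle\xi,\Delta_{[n]}\rangle+\nu\|\Delta_{[n]}\|+\nu\|\Delta\|\le15\nu\sqrt\lambda\,\hat k\log_2(2n)+\nu\|\Delta\|\le\tfrac14\lambda\hat k+\nu\|\Delta\| .$$

Put $G:=\|y-g\|^2-\|y-\hat f\|^2+\lambda k$. Optimality against $g$ gives $G\ge\lambda\hat k$. Lemma 5.1 with $A=[n]$ gives $\|\Delta\|^2\le2G+4\lambda\hat kk\le6kG$. Consequently,

$$\|\hat f-f\|^2-\|g-f\|^2=2\langle\xi,\Delta\rangle-G+\lambda k\le2\nu\sqrt{6kG}-\tfrac12G+\lambda k\le12\nu^2k+\lambda k\le2\lambda k .\qquad∎$$

## 6 Generalization to Agnostic Learning with Exp-Concave Losses

We now draw $n$ i.i.d. examples $(x_i,y_i)$ from an arbitrary distribution $P$, with empirical distribution $P_n$. Predictions lie in a convex set, of any dimension. The loss $\ell$ takes values in $[0,1]$ and is *$\eta$-exp-concave* for some $\eta\in(0,1]$, meaning that $e^{-\eta\ell(y,\cdot)}$ is concave for each $y$. We write $R$ and $R_n$ for the population and empirical risks, and assume the usual measurability of suprema.

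**Definition 6.1 (Midpoint-closed hierarchy).** Let $\rho\ge1$ be an integer and let $D\ge1$. Nested classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ form a *$(\rho,D)$-hierarchy* if for every $k$:

1. $(g+h)/2\in\mathcal F_{\rho k}$ whenever $g,h\in\mathcal F_k$;
2. on any $2n$ examples, the loss vectors of $\mathcal F_k$ are covered by at most $e^{Dk}$ balls of $\ell_1$-radius $2$ with centers in $[0,1]^{2n}$.

For $\rho=2$, the first condition is the midpoint closure of Eaton et al. (2026). Let $|h|:=\min\{k:h\in\mathcal F_k\}$. *Structural risk minimization* returns any $\hat f$ that minimizes $R_n(h)+\lambda|h|$ to within $\varepsilon\ge0$.

Fix a comparator $g\in\bigcup_k\mathcal F_k$. Put $Z_h(x,y):=\ell(y,h(x))-\ell(y,g(x))$ and $\gamma:=\eta/(20\rho)$.

**Lemma 6.2 (The penalty produces an offset).** *On every sample,*

$$P_nZ_{\hat f}+\gamma P_nZ_{\hat f}^2+\tfrac12\lambda|\hat f|\le\tfrac32\big(\lambda|g|+\varepsilon\big).$$

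*Proof.* Let $\bar f=(\hat f+g)/2$ and $Z=Z_{\hat f}$. Exp-concavity gives, pointwise,

$$\ell(y,\bar f(x))\le\tfrac12\ell(y,\hat f(x))+\tfrac12\ell(y,g(x))-\tfrac1\eta\log\cosh(\eta Z/2).$$

Since $\log\cosh v\ge2v^2/5$ for $|v|\le1/2$, the subtracted term is at least $\eta Z^2/10$. Also $|\bar f|\le\rho(|\hat f|+|g|)$. Comparing $\hat f$ with $\bar f$, and then with $g$, gives

$$\tfrac12P_nZ+\tfrac\eta{10}P_nZ^2\le\lambda\big((\rho-1)|\hat f|+\rho|g|\big)+\varepsilon,\qquad P_nZ\le\lambda\big(|g|-|\hat f|\big)+\varepsilon .$$

Multiply the first inequality by $1/(2\rho)$ and the second by $1-1/(4\rho)$, and add them. ∎

The offset absorbs the fluctuations of the empirical risk. The next lemma adapts the symmetrization of Liang et al. (2015).

**Lemma 6.3 (Offset deviations).** *Let $T_k:=n\sup_{h\in\mathcal F_k}(PZ_h-P_nZ_h-\gamma P_nZ_h^2)$ and $\theta:=2\gamma/5$. Then $\mathbb Ee^{\theta T_k}\le e^{Dk+3\theta}$.*

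*Proof.* Draw an independent second sample of size $n$. Let $u_i(h)$ and $u_i'(h)$ be the values of $Z_h$ on the $i$th examples of the two samples, and let $\phi(u,u'):=u'-u-\gamma u^2$. By Jensen's inequality,

$$\mathbb Ee^{\theta T_k}\le\mathbb E\exp\Big(\theta\sup_{h\in\mathcal F_k}\sum_i\phi\big(u_i(h),u_i'(h)\big)\Big).$$

The right side is unchanged if each pair of examples is swapped independently with probability $1/2$. Condition on the examples. On $[-1,1]^2$, the function $\phi$ is $(1+2\gamma)$-Lipschitz in $\ell_1$. So replacing each loss vector by the center of its ball changes the sum by at most $3$. For a fixed center, averaging over the swap of one pair gives the factor

$$\tfrac12\big(e^{\theta\phi(u,u')}+e^{\theta\phi(u',u)}\big)=e^{-\theta\gamma(u^2+u'^2)/2}\cosh\Big(\theta(u'-u)\big(1+\tfrac\gamma2(u+u')\big)\Big).$$

The hyperbolic cosine is at most $\exp(\theta^2(1+\gamma)^2(u^2+u'^2))$. Since $\theta(1+\gamma)^2\le\gamma/2$, each factor is at most one. Bounding the maximum over centers by their sum proves the claim. ∎

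**Theorem 6.4 (Structural risk minimization is sharp).** *Let $(\mathcal F_k)$ be a $(\rho,D)$-hierarchy and let $\lambda\ge400\rho D/(\eta n)$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)+\tfrac14\lambda|\hat f|\le\inf_g\big\{R(g)+\tfrac32\lambda|g|\big\}+\frac{3+50\rho\log(1/\delta)}{\eta n}+\tfrac32\varepsilon .$$

*Proof.* Fix $g$, and note that $1/\theta=50\rho/\eta$. Apply Markov's inequality to Lemma 6.3 with failure probability $\delta e^{-k}$, and take a union bound over $k$. With probability at least $1-\delta$, every $k$ satisfies

$$T_k\le3+\frac{(D+1)k+\log(1/\delta)}\theta\le\frac{n\lambda k}4+\frac{3+50\rho\log(1/\delta)}\eta .$$

Now $R(\hat f)-R(g)\le P_nZ_{\hat f}+\gamma P_nZ_{\hat f}^2+T_{|\hat f|}/n$, so Lemma 6.2 gives the bound for this $g$. The quantity in braces is deterministic. Choosing $g$ along a minimizing sequence and using continuity of probability gives the infimum. ∎

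### 6.1 Neural Networks

Consider squared loss with labels and predictions in $[0,1]$, which is $\frac12$-exp-concave. Fix a number $H\ge1$ of hidden layers. Let $N(w)$ be the number of parameters of the fully connected ReLU network of width $w$ with an affine output. Let $\mathcal F_k$ contain the $[0,1]$-valued functions computed by such networks with $N(w)\le k$. The weights are unrestricted.

**Corollary 6.5 (Fast agnostic rates for ReLU networks).** *There are absolute constants $C,C'$ such that for $n\ge2$, structural risk minimization with $\lambda=CH\log^2(n)/n$ and $\varepsilon\le1/n$ satisfies, for every $P$, with probability at least $1-\delta$,*

$$R(\hat f)\le\inf_k\Big\{\inf_{g\in\mathcal F_k}R(g)+C'\,\frac{kH\log^2n+\log(1/\delta)}{n}\Big\}.$$

*Proof.* Two networks of width $w$ can be placed side by side and averaged in width $2w$. Since $N(2w)\le4N(w)$, the first condition of Definition 6.1 holds with $\rho=4$.

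For the second we use two published bounds. A ReLU architecture with $k$ parameters and $H$ hidden layers has pseudo-dimension $O(kH\log k)$ (Bartlett et al., 2019). A $[0,1]$-valued class of pseudo-dimension $v$ has, for every distribution $Q$, an $L_1(Q)$-cover of radius $r$ and size at most $e(v+1)(2e/r)^v$ (Haussler, 1995). Take $Q$ uniform on the $2n$ examples and $r=1/(2n)$. The loss is 2-Lipschitz, so for $k\le n$ this gives the required cover with log-size $O(kH\log^2n)$. For $k>n$, the grid of mesh $1/n$ in $[0,1]^{2n}$ is a cover with log-size at most $2k\log(n+1)$. Thus we may take $D=O(H\log^2n)$ in Theorem 6.4. ∎
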